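# Learning from Saturated Conditional Independence under Uncertainty: Factorization, Closed Forms, and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In Link's semantics for missing data, a conditional independence is required only where no conditioning value is missing. We ask when the strictly positive models of a set of saturated statements, together with their limits, can be fitted by maximum likelihood in closed form. For finite domains with at least two non-missing values, we prove a Hammersley–Clifford theorem and give an exact criterion. The estimator is rational if and only if a graph on clusters of variables is chordal and no *knot* exists, an obstruction that complete data cannot produce. When the criterion holds, the estimate can be evaluated in polynomial time. Deciding whether it holds is *coNP*-complete. Finally, finding a tree of maximum likelihood is *NP*-hard even when only one variable can be missing.

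## 1 Introduction

**Background.** For complete data, three theorems connect saturated conditional independence (SCI) statements to learning. The positive models of a set of such statements factorize over the cliques of a graph, by the Hammersley–Clifford theorem (Lauritzen 1996). Their maximum likelihood estimator is a rational function of the data exactly when that graph is chordal (Geiger, Meek, and Sturmfels 2006). A tree of maximum likelihood can be found in polynomial time (Chow and Liu 1968).

Link (2013a) introduced SCI statements *under uncertainty*. Variables may take a marker μ for a missing value, and nothing is required when μ occurs in the condition. He characterized implication and showed that some axioms of graph separation fail. Later work treats variables that are declared complete, and undetermined sets of variables (Link 2013b; Köhler and Link 2014).

These statements are context-specific independencies. For such independencies, factorizations within individual contexts are known (Edera, Bromberg, and Schlüter 2013), as is a class of decomposable models (Alexandr, Duarte, and Vill 2022). The general shape of a rational estimator is also known (Huh 2014; Duarte, Marigliano, and Sturmfels 2021), but it gives no combinatorial test for a set of statements. Such a test exists for two-way tables with structural zeros (Coons and Sullivant 2021). Hoşten and Sullivant (2007) study a different likelihood for missing data, in which unobserved values are summed out.

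**Motivation.** Suppose complete data satisfy some SCI statements, and each value is then hidden independently, with a probability that may depend on the value. The observed records satisfy the same statements under uncertainty, because hiding values preserves the product form for each observed condition. The statements therefore define a natural statistical model for the observed records. Link (2013a) left their use in learning open. We ask a question that, to our knowledge, has not been raised: *which sets of SCI statements under uncertainty can be fitted in closed form?*

The classical answer fails on three variables. For complete data, the positive models of $I(a,b\mid c)$, $I(a,c\mid b)$ and $I(b,c\mid a)$ are the product distributions. Under uncertainty, four records suffice to make the estimate irrational.

**Contributions.** Domains are finite and have at least two non-missing values. As in the classical theory, likelihood is maximized over the closure of the positive models.

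First, we show that positive models factorize, with one additional factor for each connected cluster of missing values. If every variable can be missing, implication for positive models under uncertainty coincides with implication for arbitrary models under certainty.

Second, we characterize the sets of statements with a rational estimator, for every choice of the variables that can be missing, and we give the estimator. The chordality criterion of Geiger, Meek, and Sturmfels is the case in which no variable can be missing.

Third, we determine the computational cost. A rational estimator can be evaluated in polynomial time, although the model may have exponentially many parameters. Its existence is *coNP*-complete to decide. The problem of Chow and Liu becomes *NP*-hard with one incomplete variable.

**Organization.** Section 2 defines models and estimates, and Section 3 proves the factorization. Section 4 constructs closed forms, and Section 5 shows that no other set of statements has one. Section 6 treats complexity, and Section 7 concludes.

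## 2 Models and Estimates under Uncertainty

Let $V$ be a finite set of random variables, and let $M\subseteq V$ be the set of *incomplete* variables. The others are *complete*. Each $v\in V$ has a finite domain with at least two values $0,1\ne\mu$. The domain contains μ exactly when $v\in M$. Link's original setting is $M=V$, and the setting under certainty is $M=\emptyset$.

An *event* of $X\subseteq V$ assigns a value to each variable in $X$. It is *certain* if it avoids μ. We write $\Omega$ for the set of events of $V$, $e(X)$ for the restriction of $e$ to $X$, and $\operatorname{mis}(e)=\{v: e(v)=\mu\}$. Juxtaposition of sets denotes union.

An SCI statement is an expression $I(Y,Z\mid X)$ where $X,Y,Z$ are disjoint and $XYZ=V$. A distribution $P$ on $\Omega$ *satisfies* it if
$$P(x,y,z)P(x)=P(x,y)P(x,z)$$
for every certain event $x$ of $X$ and all events $y$ of $Y$ and $z$ of $Z$.

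Fix a set $\Sigma$ of SCI statements. Let $\mathcal L$ be the vector space of all $f:\Omega\to\mathbb R$ such that, for every $I(Y,Z\mid X)\in\Sigma$ and every certain $x$, the function $f(x,y,z)$ is a function of $y$ plus a function of $z$. A strictly positive $P$ satisfies $\Sigma$ exactly when $\log P\in\mathcal L$. We call such a $P$ a *positive model*, and write $\mathcal M$ for the closure of the set of positive models.

A *data set* is a non-empty finite list of events of $V$, summarized by its empirical distribution $u$. We use Birch's theorem in its extended form (Lauritzen 1996, Chapter 4). For every distribution $u$ on $\Omega$, the function $\sum_e u(e)\log P(e)$ has a unique maximizer $\hat P_u$ in $\mathcal M$. It is the unique $P\in\mathcal M$ with
$$\mathbb E_P f=\mathbb E_u f\quad\text{for all } f\in\mathcal L. \tag{1}$$
By uniqueness and the compactness of $\mathcal M$, the *estimate* $\hat P_u$ is continuous in $u$.

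The estimator is *rational* if there are real polynomials $p_e$ and $q$, with $q$ not identically zero on the probability simplex, such that $\hat P_u(e)=p_e(u)/q(u)$ for all positive $u$ with $q(u)\ne0$.

## 3 Factorization and Axiomatic Characterization

**Connected sets.** The statement $I(Y,Z\mid X)$ *splits* $C\subseteq V$ if $C$ avoids $X$ and meets both $Y$ and $Z$. A non-empty set is *connected* if no statement of $\Sigma$ splits it.

Singletons are connected. The union of two intersecting connected sets is connected too: if it avoids $X$, each of the two sets lies within $Y$ or within $Z$, and they lie on the same side. Hence the maximal connected subsets of any set $W$ partition $W$. We call them its *components*. Repeated splitting finds them in polynomial time.

The components correspond to the dependency basis of database theory (Beeri 1980). The connected sets form a building set (Postnikov, Reiner, and Williams 2008).

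A *clique* is a set all of whose two-element subsets are connected. A *gap* is a connected subset of $M$. The *boundary* of a gap $C$ is
$$\partial C=\{v\notin C: C\cup\{v\}\text{ is connected}\}.$$
The *gaps of an event* $e$ are the components of $\operatorname{mis}(e)$. If $C$ is one of them, then $e(\partial C)$ is certain.

Let $N\subseteq M$ and $A\subseteq V-N$. Call $(N,A)$ *admissible* if $NA'$ is connected or empty for every $A'\subseteq A$. Equivalently, either $N=\emptyset$ and $A$ is a clique, or $N$ is a gap and $A\subseteq\partial N$. For a certain event $a$ of $A$, let $\chi_{N,a}$ be the indicator of "$N\subseteq\operatorname{mis}(e)$ and $e(A)=a$".

**Lemma 1** *If $(N,A)$ is admissible, then $\chi_{N,a}\in\mathcal L$. Those among these functions in which $a$ has no entry $0$ form a basis of $\mathcal L$.*

**Proof** Fix $I(Y,Z\mid X)\in\Sigma$ and a certain $x$. If $N$ meets $X$, then $\chi_{N,a}(x,\cdot,\cdot)$ vanishes. Otherwise it depends only on $N\cup(A-X)$. This set is connected or empty, so it lies within $Y$ or within $Z$. Thus $\chi_{N,a}\in\mathcal L$.

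The functions $\chi_{N,a}$ with no entry $0$ in $a$, admissible or not, form a product basis of $\mathbb R^\Omega$. By Möbius inversion, the coefficient of $\chi_{N,a}$ in $f$ is
$$\sum_{S\subseteq NA}(-1)^{|NA-S|}f(d_S),$$
where $d_S$ equals μ on $S\cap N$, agrees with $a$ on $S\cap A$, and is $0$ elsewhere.

Let $f\in\mathcal L$, and suppose $(N,A)$ is not admissible. Then some $I(Y,Z\mid X)\in\Sigma$ splits some $NA'$. Choose $v\in Y\cap NA'$ and $w\in Z\cap NA'$. Since $X$ avoids $N$, every $d_S$ is certain on $X$. Group the terms in fours according to $S-\{v,w\}$. Each group sums to zero by the definition of $\mathcal L$, so the coefficient vanishes. ∎

This adapts the Möbius inversion proof of the classical theorem (Grimmett 1973). The resulting product resembles a polymer model (Gruber and Kunz 1971).

For a gap $C$ and a certain event $a$ of $\partial C$, let $g_{C,a}$ be the indicator of "$C$ is a gap of $e$ and $e(\partial C)=a$".

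**Theorem 2** *The space $\mathcal L$ is spanned by the functions of $e(K)$, for cliques $K$, together with the functions $g_{C,a}$. Hence a positive distribution satisfies $\Sigma$ if and only if there are positive functions $\psi_K,\gamma_C$ with*
$$P(e)=\prod_{K\text{ clique}}\psi_K(e(K))\prod_{C\text{ gap of }e}\gamma_C(e(\partial C)).$$

**Proof** Functions of $e(K)$ lie in $\mathcal L$, because $K-X$ is always connected or empty. They include the admissible $\chi_{\emptyset,a}$.

Let $C$ be a gap, let $A\subseteq\partial C$, and let $a$ be a certain event of $A$. Every gap $D\supseteq C$ that avoids $A$ satisfies $A\subseteq\partial D$. If $C\subseteq\operatorname{mis}(e)$, exactly one gap of $e$ contains $C$. Therefore
$$\chi_{C,a}=\sum_{\substack{D\supseteq C\text{ gap}\\ D\cap A=\emptyset}}\ \sum_{b:\ b(A)=a}g_{D,b}.$$
By Lemma 1, the proposed span contains $\mathcal L$. For $A=\partial C$, the right side is $g_{C,a}$ plus terms for larger gaps. Downward induction on $|C|$ now gives $g_{C,a}\in\mathcal L$. ∎

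**Corollary 3** *Let $M=V$. An SCI statement $\varphi$ holds in every positive model of $\Sigma$ if and only if $\Sigma$ implies $\varphi$ for arbitrary distributions under certainty.*

**Proof** If $\varphi$ splits no connected set, adding it to $\Sigma$ leaves the connected sets unchanged. By Lemma 1 it also leaves the positive models unchanged. If $\varphi$ splits a connected set $C$, then the positive model proportional to $\exp\chi_{C,\emptyset}$ violates $\varphi$.

Now $I(Y,Z\mid X)$ fails to split $C$ exactly when the truth assignment that is false precisely on $C$ satisfies
$$\bigvee_{v\in X}\neg v\ \vee\ \bigwedge_{v\in Y}v\ \vee\ \bigwedge_{v\in Z}v .$$
So $\varphi$ splits no connected set exactly when the formulae of $\Sigma$ imply that of $\varphi$ in Boolean logic. This is equivalent to implication under certainty (Sagiv et al. 1981; Link 2012). ∎

Thus the axioms of Geiger and Pearl (1993) are sound and complete for positive models when $M=V$. Positivity restores weak contraction, which Link showed to be unsound under uncertainty. It does not give the intersection rule.

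Consider Link's burglary example $\Sigma=\{I(sb,r\mid a),\,I(s,b\mid ar)\}$. The connected sets are the singletons and the sets containing $a$. The statement $I(s,br\mid a)$ splits none of them, so every positive model satisfies it.

## 4 Closed Forms from Junction Trees

A *unit* is a gap or a singleton. Two units *touch* if their union is connected. The *touch graph* has the units as vertices and joins distinct units that touch. A *knot* is a family of three or more pairwise non-touching gaps whose union is connected. Excluding knots corresponds to the flag condition for building sets (Postnikov, Reiner, and Williams 2008).

We call $\Sigma$ *decomposable* if its touch graph is chordal and it has no knot. This depends on $M$, but not on the sizes of the domains.

The gaps of an event are pairwise non-touching. We will use the following converse.

(∗) *If a family of pairwise non-touching gaps contains no knot, then its members are the components of its union.*

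Indeed, each component is a union of members, and two or more such members would form a touching pair or a knot.

**Tree representations.** A *tree representation* consists of a tree $T$ and a non-empty subtree $T_A$ for each unit $A$, such that:

- **(T1)** $T_A$ meets $T_B$ if and only if $A$ touches $B$;
- **(T2)** $A\subseteq B$ implies $T_A\subseteq T_B$.

A graph is chordal exactly when it is the intersection graph of subtrees of a tree (Gavril 1974). Such a tree, with at most as many nodes as the graph has vertices, can be found in polynomial time. Subtrees have the Helly property: if they meet pairwise, they share a node.

The touch graph can be exponentially large, but a small part of it suffices. Let $\mathcal C$ consist of the singletons and the components of $Y\cap M$ and $Z\cap M$, for all $I(Y,Z\mid X)\in\Sigma$. Then $|\mathcal C|\le|V|(|\Sigma|+1)$.

**Lemma 4** *The touch graph is chordal if and only if its subgraph induced by $\mathcal C$ is chordal. In that case there is a tree representation with at most $|\mathcal C|$ nodes, in which $T$ and any given $T_A$ are computable in polynomial time.*

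**Proof** Induced subgraphs of chordal graphs are chordal. Conversely, represent the subgraph on $\mathcal C$ by subtrees $S_C$ of a tree $T$, and put
$$T_A=\bigcap\{S_C: C\in\mathcal C,\ A\subseteq C\},$$
where an empty intersection means $T$. Property (T2) is immediate.

Suppose $A$ touches $B$, allowing $A=B$. Any two members of $\mathcal C$ that each contain $A$ or $B$ have a connected union. The Helly property gives $T_A\cap T_B\ne\emptyset$.

Suppose $A$ does not touch $B$. Some $I(Y,Z\mid X)\in\Sigma$ splits $AB$, say with $A\subseteq Y$ and $B\subseteq Z$. There are $C,D\in\mathcal C$ with $A\subseteq C\subseteq Y$ and $B\subseteq D\subseteq Z$. The same statement splits $CD$. Hence $S_C$ and $S_D$ are disjoint, and so are $T_A$ and $T_B$.

This proves (T1), which makes the touch graph chordal. ∎

**Views.** Fix a tree representation. For a node or edge $s$ of $T$, let $V_s$ be the set of variables $v$ whose subtree $T_v=T_{\{v\}}$ contains $s$. By (T1), $V_s$ is a clique, and at most one gap $C$ of an event $e$ has $s$ in $T_C$. The *view* of $e$ at $s$ is
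$$\tau_s(e)=\begin{cases}(C,\,e(\partial C))&\text{if there is such a gap } C,\\ e(V_s)&\text{otherwise.}\end{cases}$$
In the first case $V_s\subseteq C\cup\partial C$ by (T1). In the second case $e(V_s)$ is certain by (T2). In both cases the view determines $e(V_s)$.

**Lemma 5** *Let $\Sigma$ be decomposable, with any tree representation.*

1. *The view at a node determines the view at each incident edge.*
2. *Let $w_t\in\tau_t(\Omega)$ be given for each node $t$, so that adjacent nodes determine the same view at their edge. Then exactly one event $e$ has $\tau_t(e)=w_t$ for all $t$.*
3. *$\mathcal L$ is the sum, over the nodes $t$, of the spaces of functions of $\tau_t$.*

**Proof** 1. Let the edge $s$ be incident with $t$. If the view at $t$ names a gap $C$ with $s$ in $T_C$, then the view at $s$ is the same. Otherwise no gap of $e$ has $s$ in its subtree. The view at $s$ is then $e(V_s)$, and $V_s\subseteq V_t$.

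2. If $w_t=(C,a)$, consistency propagates this view to every node of $T_C$. Distinct gaps named by the views therefore have disjoint subtrees, and do not touch. By (∗), they are the components of their union $N$.

Each $w_t$ assigns values to $V_t$, and the two ends of an edge $s$ agree on $V_s$. Since $T_v$ is connected and non-empty, this defines a single value $e(v)$ for each $v$. No other event can have the given views.

Only members of named gaps receive μ, and by (T2) all of them do. So $\operatorname{mis}(e)=N$, and the gaps of $e$ are the named gaps. If $w_t=(C,a)$ and $v\in\partial C$, then $T_v$ meets $T_C$, so $e(v)=a(v)$. Hence $\tau_t(e)=w_t$. Every remaining node $t$ lies outside the subtrees of the named gaps, so $\tau_t(e)=e(V_t)=w_t$.

3. The indicator of a view $(C,a)$ is $g_{C,a}$. The indicator of a view $a$ of the second kind is the indicator of $e(V_t)=a$, minus the indicators of those views of the first kind that assign $a$ to $V_t$. All of these lie in $\mathcal L$ by Theorem 2.

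Conversely, $g_{C,a}$ is a function of $\tau_t$ for any node $t$ of $T_C$. By the Helly property, each clique $K$ lies in some $V_t$, so functions of $e(K)$ are functions of $\tau_t$. By Theorem 2 these functions span $\mathcal L$. ∎

Let $u_s(e)$ be the probability under $u$ of having the same view at $s$ as $e$.

**Theorem 6** *If $\Sigma$ is decomposable, then for every tree representation and every $u$,*
$$\hat P_u(e)=\frac{\prod_{t\text{ node of }T}u_t(e)}{\prod_{s\text{ edge of }T}u_s(e)}, \tag{2}$$
*where the quotient is $0$ if its numerator is $0$.*

**Proof** Root $T$, and draw the view at the root from its distribution under $u$. Draw the view at each other node from its conditional distribution under $u$, given the view at the edge to its parent. By parts 1 and 2 of Lemma 5, this generates an event. Its distribution $P$ is the right side of (2).

By induction along $T$, each $\tau_t$ has the same distribution under $P$ and $u$. Part 3 of Lemma 5 gives (1).

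It remains to show that $P\in\mathcal M$. For positive $u$, parts 1 and 3 give $\log P\in\mathcal L$. Moreover, $P(e)$ is continuous in $u$. This is clear where the numerator is positive, and elsewhere it follows from $P(e)\le u_t(e)$ for all $t$. So $P\in\mathcal M$ for every $u$. ∎

For a graph $G$ on $V$, let $\Sigma_G$ consist of the statements $I(Y,Z\mid X)$ with no edge between $Y$ and $Z$. Its connected sets are those of $G$, and it has no knots. If $G$ is chordal, a clique tree of $G$ with $T_A=\bigcup_{v\in A}T_v$ is a tree representation.

In the burglary example the connected sets are those of a star. Formula (2) gives $u(s,a)\,u(b,a)\,u(r,a)/u(a)^2$ when $a$ is present, and $u(s,b,r,a)$ when $a$ is missing.

There are far more decomposable models than graphs. Let $M=V$ and $|V|=n\ge3$, and fix a variable $v$. Take any set of statements $I(v,Z\mid X)$ with $|Z|=\lfloor(n-1)/2\rfloor$. Every non-touching pair of units includes $\{v\}$, so the set is decomposable. Different choices have different connected sets, and hence different models by Lemma 1. This gives $2^{\binom{n-1}{\lfloor(n-1)/2\rfloor}}$ models with a closed form.

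## 5 Graphical Characterization

We now show that decomposability is necessary. Testing rationality on data with many zeros follows Geiger, Meek, and Sturmfels (2006) and Coons and Sullivant (2021). Independence polynomials of cycles play a similar role in a characterization of chordal graphs by Radchenko and Rodriguez Villegas (2019).

**Lemma 7** *Suppose $\Sigma$ is not decomposable. Then there are distinct events $e_0,\dots,e_k$ and an integer polynomial $\Xi(\lambda)=1+k\lambda+\cdots$ with at least two distinct complex roots such that the following holds. For $0<\theta<1$, let $u_\theta$ give mass $1-\theta$ to $e_0$ and mass $\theta/k$ to each of $e_1,\dots,e_k$. Then $\lambda(\theta)=\hat P_{u_\theta}(e_1)/\hat P_{u_\theta}(e_0)$ is defined, is positive, and solves*
$$\lambda\,\Xi'(\lambda)/\Xi(\lambda)=\theta .$$

**Proof** If there is a knot, let $A_1,\dots,A_k$ be one with the fewest members, and let $\mathcal J$ consist of the proper subsets of $\{1,\dots,k\}$. Otherwise let $A_1,\dots,A_k$ be an induced cycle of the touch graph with $k\ge4$, and let $\mathcal J$ consist of the index sets of its independent sets. Put
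$$\Xi(\lambda)=\sum_{J\in\mathcal J}\lambda^{|J|}.$$

Each $A_j$ is either a gap or a single complete variable. Call it *active* in $e$ if it is a gap of $e$, or has value $1$, respectively. For $J\in\mathcal J$, the units indexed by $J$ are pairwise non-touching, and hence disjoint. Let $e_J$ be μ on the gaps among them, $1$ on the complete variables among them, and $0$ elsewhere. By (∗), $A_j$ is active in $e_J$ exactly when $j\in J$. Put $e_0=e_\emptyset$ and $e_j=e_{\{j\}}$.

*Step 1: for $\lambda>0$, the distribution $Q_\lambda(e_J)=\lambda^{|J|}/\Xi(\lambda)$, $J\in\mathcal J$, lies in $\mathcal M$.* Let $h(e)$ count the active $A_j$. Let $f_0(e)$ be the total number of:

- gaps of $e$ that are not among the $A_j$;
- variables with a value outside $\{0,\mu\}$, other than those forming an active $A_j$;
- touching pairs of distinct active units $A_i,A_j$, at least one of which is a complete variable.

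Each counted condition is a function of a clique or a sum of functions $g_{C,a}$. For the last item, note that a complete variable touching a gap lies in its boundary. Thus $h,f_0\in\mathcal L$.

The function $f_0$ vanishes at every $e_J$. Conversely, let $f_0(e)=0$, and let $J$ index the active units. These are pairwise non-touching. In the case of a knot they cannot be all the $A_j$, whose union is connected. So $J\in\mathcal J$, and the first two items give $e=e_J$. Hence the positive models proportional to $\lambda^{h}\exp(-nf_0)$ converge to $Q_\lambda$ as $n\to\infty$.

*Step 2: for $f\in\mathcal L$ and $J\in\mathcal J$,*
$$f(e_J)-f(e_0)=\sum_{j\in J}\bigl(f(e_j)-f(e_0)\bigr). \tag{3}$$
It suffices to check a non-constant basis function $\chi_{N,a}$ from Lemma 1, where $a$ is an event of $A$. This function vanishes at $e_0$.

Suppose it is $1$ at $e_J$. Then each variable of $A$ forms an active unit. If $N\ne\emptyset$, then $N$ lies within one active gap. Each variable of $A\subseteq\partial N$ would touch that gap, so $A=\emptyset$. If $N=\emptyset$, then $A$ is a clique of pairwise non-touching variables, so $|A|=1$. In either case the function is $1$ at $e_j$ for exactly one $j\in J$.

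Conversely, if it is $1$ at some $e_j$ with $j\in J$, then it is $1$ at $e_J$. This proves (3).

*Step 3: the estimate.* The mean of $|J|$ under $Q_\lambda$ is $\lambda\Xi'/\Xi$. It tends to $0$ as $\lambda\to0$, and to $\deg\Xi\ge2$ as $\lambda\to\infty$. Choose $\lambda>0$ at which it equals $\theta$. Since $\mathcal J$ is invariant under cyclic shifts, each $j$ belongs to $J$ with probability $\theta/k$. By (3), $Q_\lambda$ satisfies (1) for $u_\theta$. So $\hat P_{u_\theta}=Q_\lambda$ and $\lambda(\theta)=\lambda$.

*Step 4: the roots.* If $\Xi$ had only one distinct root, it would equal $(1+c\lambda)^d$ with $cd=k$. Its quadratic coefficient would be $k(k-c)/2$. For a knot this coefficient is $k(k-1)/2$, which forces $d=k$, whereas $\deg\Xi=k-1$. For a cycle it is $k(k-3)/2$, which forces $d=k/3$, whereas $\deg\Xi=\lfloor k/2\rfloor>k/3$. ∎

**Theorem 8** *For every set $\Sigma$ of SCI statements, every $M\subseteq V$, and all domains as in Section 2, the following are equivalent.*

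1. *$\Sigma$ is decomposable.*
2. *The maximum likelihood estimator of $\mathcal M$ is rational.*
3. *For every data set, all probabilities of the estimate are rational numbers.*

**Proof** By Lemma 4 and Theorem 6, condition 1 implies the other two. Suppose $\Sigma$ is not decomposable, and apply Lemma 7. The rational function $\rho=\lambda\Xi'/\Xi$ has a pole at each root of $\Xi$, so its degree is at least two.

Assume condition 2. Choose a positive distribution $w$ with $q(w)\ne0$, and substitute $(1-\varepsilon)u_\theta+\varepsilon w$ into $p_e/q$. The result is a rational function of $(\theta,\varepsilon)$, since its denominator is non-zero at $\varepsilon=1$. Cancel common powers of $\varepsilon$ and let $\varepsilon\to0$. By continuity of the estimate, $\hat P_{u_\theta}(e)$ agrees with a rational function of $\theta$ at all but finitely many points of $(0,1)$. The same then holds for $\lambda(\theta)$. But $\rho(\lambda(\theta))=\theta$, and degrees multiply under composition. So $\rho$ has degree one, a contradiction.

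Assume condition 3. For each integer $n\ge2$, the distribution $u_{1/n}$ comes from a data set. Hence $\lambda(1/n)$ is a positive rational root of $n\lambda\Xi'-\Xi$. This integer polynomial has constant term $-1$, so $\lambda(1/n)=1/b_n$ for a positive integer $b_n$. The $b_n$ are distinct, so they tend to infinity. Write
$$\frac1{\rho(\lambda)}=\frac1{k\lambda}+c+\delta(\lambda),$$
where $c\in\mathbb Q$ and $\delta$ is a rational function with $\delta(0)=0$. The numbers $\delta(1/b_n)=n-b_n/k-c$ have bounded denominators and tend to zero, so they are eventually zero. Thus $\delta=0$, and again $\rho$ has degree one. ∎

For the three statements in the introduction, with $M=V$, the three singletons form a knot and $\Xi=1+3\lambda+3\lambda^2$. The records $(0,0,0)$, $(\mu,0,0)$, $(0,\mu,0)$, $(0,0,\mu)$ give $\theta=3/4$ and $\lambda=(\sqrt{21}-1)/10$.

## 6 Algorithmic Characterization

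**Corollary 9** *Given $V$, $M$, a decomposable $\Sigma$, a data set, and an event $x$ of any $X\subseteq V$, the probability $\hat P_u(x)$ can be computed exactly in polynomial time.*

**Proof** Construct $T$ by Lemma 4, and compute the views of all records. At each node, the number of views of positive probability is at most the number of records. For each $v\in X$, impose the value $x(v)$ on the view at one node of $T_v$. Then sum the chain from the proof of Theorem 6 from the leaves to the root. ∎

**Recognizing closed forms.** By Lemma 4, chordality of the touch graph is decidable in polynomial time. For $M=\emptyset$ nothing else needs checking. Knots make the problem hard.

**Theorem 10** *Given $V$, $M$ and $\Sigma$, it is coNP-complete to decide whether the estimator is rational. Hardness holds even if $M=V$, the touch graph is chordal, and every statement has the form $I(v,Z\mid X)$ with $|X|\le4$.*

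**Proof** By Theorem 8 and Lemma 4, the estimator fails to be rational exactly when the subgraph on $\mathcal C$ is not chordal or there is a knot. A knot has at most $|V|$ members and can be verified in polynomial time. So the problem lies in *coNP*.

For hardness, take a 3-CNF formula with atoms $p_1,\dots,p_n$ and clauses indexed by $j\in\mathbb Z_m$, where $m\ge2$. Let $L_j$ be the set of *occurrences* $(j,\ell)$, where $\ell$ is a literal of clause $j$. Let $V=M$ consist of the $2n$ literals and all occurrences. Write $\bar\ell$ for the complement of $\ell$. For each occurrence $o=(j,\ell)$, put into $\Sigma$ the statements $I(o,\,V-X-\{o\}\mid X)$ with
$$X=\{\bar\ell\}\cup L_{j-1}\qquad\text{and}\qquad X=\{\bar\ell,p_i,\bar p_i\}\quad(1\le i\le n).$$

Call a set *total* if it meets every pair $\{p_i,\bar p_i\}$. Call $o=(j,\ell)\in W$ *free in $W$* if $\bar\ell\notin W$ and, in addition, $W$ avoids $L_{j-1}$ or is not total. A set with at least two elements is connected exactly when it has no free occurrence.

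If two gaps do not touch, then one of them is a single occurrence that is free in their union. Distinct single occurrences never touch, and all other gaps touch each other. So the vertices of the touch graph divide into an independent set and a complete subgraph, and the graph is chordal. We show that there is a knot exactly when the formula is satisfiable.

Suppose $D$ is the set of true literals of a satisfying assignment. Choose $o_j=(j,\ell_j)$ with $\ell_j\in D$ for each $j$. The set $D$ is connected, and $o_j$ is free in $D\cup\{o_j\}$. The union of $D$ and all the $o_j$ is total and meets every $L_j$, so it is connected. These $m+1$ gaps form a knot.

Conversely, take a knot with union $W$. All but at most one of its members are single occurrences. The set $W$ contains a literal, since otherwise its occurrences would be free. So exactly one member $D$ is not a single occurrence, and $D$ contains all the literals of $W$. Let $O=W-D$, which is non-empty.

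Consider $o=(j,\ell)\in O$. It is free in $D\cup\{o\}$, so $\bar\ell\notin D$, and hence $\bar\ell\notin W$. It is not free in $W$, so $W$ is total and meets $L_{j-1}$. Then $D$ is total, and freeness in $D\cup\{o\}$ forces $D$ to avoid $L_{j-1}$. Therefore $O$ meets $L_{j-1}$.

Going around $\mathbb Z_m$ shows that $O$ meets every $L_j$. For each $(j,\ell)\in O$ we have $\bar\ell\notin D$, and so $\ell\in D$ by totality. These literals therefore include no complementary pair, and they satisfy every clause. ∎

**Learning trees.** For every tree $G$ on $V$, the set $\Sigma_G$ is decomposable. A *maximum likelihood tree* for a data set is a tree $G$ whose estimate gives the data the largest likelihood. For $M=\emptyset$ it is a maximum weight spanning tree (Chow and Liu 1968).

**Theorem 11** *Finding a maximum likelihood tree under uncertainty is NP-hard, even if $|M|=1$ and every domain has at most four elements.*

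**Proof** Let $M=\{z\}$. Root $G$ at $z$, let $S$ be the set of neighbours of $z$, and let $\pi(w)$ be the parent of $w$. Applied to a clique tree of $G$, formula (2) becomes
$$\hat P_u(e)=P_0(e)\prod_{w\notin zS}u\bigl(e(w)\mid e(\pi(w))\bigr).$$
Here $P_0(e)=u(e(zS))$ if $e(z)=\mu$, and $P_0(e)=u(e(z))\prod_{w\in S}u(e(w)\mid e(z))$ otherwise.

We reduce from minimum vertex cover in a simple graph $\Gamma$. Add disjoint edges, each of which raises the optimum by one, until $\Gamma$ has $m=2^d-1$ edges with $d\ge2$. Identify the edges with the non-zero vectors of $\mathbb F_2^d$. Add isolated vertices until the number $\nu$ of vertices satisfies $\nu>m+1$ and $2m\eta<1/2$, where $\eta$ is the binary entropy of $1/\nu$. Polynomially many suffice, since $\eta\le(2+\log_2\nu)/\nu$.

The variables are $z$ and one variable $w_{f,p}$ for each edge $f$ and each endpoint $p$ of $f$. For every $c\in\{0,\mu\}$, every $x\in\mathbb F_2^d$ and every vertex $y$, the data contain one record with
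$$z=c,\qquad w_{f,p}=\bigl(f\cdot x,\ \mathbf 1[y=p]\bigr).$$
In these data $z$ is independent of the other variables. With $H$ denoting empirical entropy in bits, the negative log-likelihood per record is
$$1+\tfrac12H(S)+\tfrac12\sum_{w\in S}H(w)+\sum_{w\notin zS}H(w\mid\pi(w)).$$
Since $x$ and $y$ are independent, this equals $1+\alpha+\beta$, where $\alpha$ comes from the first coordinates and $\beta$ from the second. Subadditivity of entropy gives $0\le\beta\le2m\eta<1/2$.

Let $F$ be the set of edges of $\Gamma$ that have a variable in $S$. Let $\kappa$ count the variables outside $zS$ whose parent belongs to a different edge. The bits $f\cdot x$ are uniform and pairwise independent, so
$$2\alpha=\operatorname{rank}F+|S|+2\kappa .$$
We have $|S|\ge|F|$. Also $\kappa\ge m-|F|$, because each edge outside $F$ contributes a variable nearest to the root. Hence
$$2\alpha\ge m+\operatorname{rank}F+(m-|F|).$$
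If $F$ omits an edge, then $\operatorname{rank}F+(m-|F|)\ge d+1$, since the non-zero vectors still span $\mathbb F_2^d$ after one is removed.

So the integer $2\alpha$ has minimum $m+d$. It is attained exactly when every edge has one variable in $S$ and its other variable is a child of that one. Since $\beta<1/2$, every optimal tree has this form.

Such a tree selects one endpoint of each edge, and the selected endpoints form a vertex cover $U$. Every minimum cover arises in this way. Among these trees, the only term of $\beta$ that varies is half the entropy of $(\mathbf 1[y=p])_{p\in U}$. This entropy depends only on $|U|$, and increases strictly with it because $|U|\le m<\nu-1$. An optimal tree therefore yields a minimum vertex cover. ∎

## 7 Conclusion and Future Work

The three classical theorems change in different ways under uncertainty. Factorization survives, with a factor for each gap. Closed-form estimation needs the absence of knots as well as chordality, and the added condition is *coNP*-complete. Finding the best tree becomes *NP*-hard.

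Our estimates concern the distribution of the observed records, markers included, and range over limits of positive models. Maximizing over all distributions that satisfy $\Sigma$ is a different problem, because weak contraction can fail there. Other open directions are approximation algorithms for tree learning, scores that penalize the parameters of gaps, and closed forms for statements that are not saturated.

## References

Alexandr, Y.; Duarte, E.; and Vill, J. 2022. Decomposable context-specific models. arXiv:2210.11521.

Beeri, C. 1980. On the membership problem for functional and multivalued dependencies in relational databases. *ACM Trans. Database Syst.* 5(3):241–259.

Chow, C. K., and Liu, C. N. 1968. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory* 14(3):462–467.

Coons, J. I., and Sullivant, S. 2021. Quasi-independence models with rational maximum likelihood estimator. *J. Symb. Comput.* 104:917–941.

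Duarte, E.; Marigliano, O.; and Sturmfels, B. 2021. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli* 27(1):135–154.

Edera, A.; Bromberg, F.; and Schlüter, F. 2013. Markov random fields factorization with context-specific independences. arXiv:1306.2295.

Gavril, F. 1974. The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Comb. Theory B* 16(1):47–56.

Geiger, D.; Meek, C.; and Sturmfels, B. 2006. On the toric algebra of graphical models. *Ann. Statist.* 34(3):1463–1492.

Geiger, D., and Pearl, J. 1993. Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* 21(4):2001–2021.

Grimmett, G. R. 1973. A theorem about random fields. *Bull. London Math. Soc.* 5:81–84.

Gruber, C., and Kunz, H. 1971. General properties of polymer systems. *Commun. Math. Phys.* 22:133–161.

Hoşten, S., and Sullivant, S. 2007. The algebraic complexity of maximum likelihood estimation for bivariate missing data. arXiv:0709.0935.

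Huh, J. 2014. Varieties with maximum likelihood degree one. *J. Algebr. Stat.* 5:1–17.

Köhler, H., and Link, S. 2014. Saturated conditional independence with fixed and undetermined sets of incomplete random variables. In *UAI*.

Lauritzen, S. L. 1996. *Graphical Models*. Oxford University Press.

Link, S. 2012. Propositional reasoning about saturated conditional independence. In *WoLLIC*, 257–267.

Link, S. 2013a. Reasoning about saturated conditional independence under uncertainty: Axioms, algorithms, and Levesque's situations to the rescue. In *AAAI*.

Link, S. 2013b. Sound approximate reasoning about saturated conditional probabilistic independence under controlled uncertainty. *J. Applied Logic* 11(3):309–327.

Postnikov, A.; Reiner, V.; and Williams, L. 2008. Faces of generalized permutohedra. *Doc. Math.* 13:207–273.

Radchenko, D., and Rodriguez Villegas, F. 2019. Independence polynomials and hypergeometric series. arXiv:1908.11231.

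Sagiv, Y.; Delobel, C.; Parker Jr., D. S.; and Fagin, R. 1981. An equivalence between relational database dependencies and a fragment of propositional logic. *J. ACM* 28(3):435–453.
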